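# A Short Proof of the Existence and Approximation Results for Regularized Constrained Stackelberg Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Stackelberg problems in which the leader's constraint must hold for every optimal reaction of the follower. Under sequential compactness and semicontinuity assumptions, Aboussoror and Loridan proved two results on the ε-regularized problem. It has a solution when it is feasible and the lower level satisfies convexity conditions. Its value tends to the original value under a Slater-type condition. We deduce both results from the sign of one scalar sup-min function, whose lower semicontinuity gives existence and whose upper semicontinuity gives convergence. The proof uses no limits of solution sets, and it removes the diagonalization hypothesis originally imposed on the leader's space.

## 1. Introduction

Let $X$ and $Y$ be Hausdorff spaces and let $f_1,f_2,g_1,g_2:X\times Y\to\mathbb R$. A leader chooses $x\in X$, and a follower replies with a point of the solution set $M_2(x)$ of

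$$P(x):\qquad \inf\{f_2(x,y): y\in Y,\ g_2(x,y)\le 0\}.$$

The leader does not know which reply will be chosen, and therefore faces the problem

$$(S):\qquad \inf_{x\in K}\ \sup_{y\in M_2(x)}f_1(x,y),\qquad K=\Big\{x\in X:\sup_{y\in M_2(x)}g_1(x,y)\le0\Big\}.$$

Even with compact spaces and continuous data, $(S)$ may have no solution. For problems without the constraint $g_1$, Loridan and Morgan [7, 8] addressed this by replacing $M_2(x)$ with the set of ε-solutions, or of strict ε-solutions, of $P(x)$. Aboussoror and Loridan [1] extended the method to $(S)$. Their main result [1, Corollary 2.3.2] combines an existence statement and a convergence statement [1, Propositions 2.3.1 and 2.3.2]. Both are contained in Theorem 2.3.1 below.

The proof in [1] establishes outer and inner limits of the ε-solution sets and invokes a theorem on nearly lower semicontinuous multifunctions. It then obtains an inner limit of the regularized feasible sets by diagonalization, and estimates the objective by a further compactness argument. Semicontinuity of approximate solution maps is also the basis of later accounts [3, 6], [11, Theorem 2.3.4]. In finite dimensions, Wiesemann, Tsoukalas, Kleniati and Rustem [12] obtain convergent approximations when the follower's feasible set does not depend on $x$. Parra and Salas [10] prove convergence in the absence of $g_1$, and treat such constraints by penalization under an additional lower semicontinuity assumption.

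Our argument does not study how any solution set varies with $x$. We move the follower's optimality condition into the function being maximized, and consider

$$\sup_{y:\ g_2(x,y)\le0}\ \min\{h(x,y),\ \varepsilon-r(x,y)\},$$

where $r$ is the follower's optimality gap and $h$ is $g_1$ or $f_1-t$. The supremum runs over the follower's feasible set, so this function inherits the semicontinuity of $h$, even at $\varepsilon=0$. Existence follows because "$\le0$" is a closed condition, and convergence because "$<0$" is an open one. The main theorem needs only one compactness argument in $Y$.

The ingredients have precedents. Lemma 2.2.1 is the sequential form of Berge's maximum theorem [2], and Lemma 2.2.2 is the segment argument of [1, 7]. Both are proved here. Encoding an implication by a minimum or maximum of two functions is a device of generalized semi-infinite programming [4, 5], and a related disjunctive reformulation appears in [12]. What we add is the derivation of both results from this one function, in the full generality of [1].

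Section 2 treats the ε-regularized problem and contains the main theorem. Section 3 treats the strict regularization, for which no convexity is needed.

## 2. The ε-Regularized Problem $(S_\varepsilon)$

### 2.1. Notation and Conventions

As in [1], closedness, compactness, continuity, and lower and upper semicontinuity (lsc, usc) are always meant in the **sequential** sense. Put

$$Y(x)=\{y\in Y:g_2(x,y)\le0\},\qquad v_2(x)=\inf_{y\in Y(x)}f_2(x,y),$$

$$u(x)=\sup_{y\in M_2(x)}g_1(x,y),\qquad w_1(x)=\sup_{y\in M_2(x)}f_1(x,y),\qquad v_1=\inf_{x\in K}w_1(x).$$

We keep the standing assumption of [1] that $v_1$ and all the values $v_2(x)$ are finite. In particular, $K$ and all the sets $Y(x)$ are nonempty.

Let $r(x,y)=f_2(x,y)-v_2(x)$, and define

$$M_2(x,\varepsilon)=\{y\in Y(x):r(x,y)\le\varepsilon\}\qquad(\varepsilon\ge0),$$

$$\tilde M_2(x,\varepsilon)=\{y\in Y(x):r(x,y)<\varepsilon\}\qquad(\varepsilon>0).$$

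Thus $M_2(x,0)=M_2(x)$. For $\varepsilon>0$, let

$$K_\varepsilon=\{x\in X:g_1(x,\cdot)\le0\text{ on }M_2(x,\varepsilon)\},\qquad w_1(x,\varepsilon)=\sup_{y\in M_2(x,\varepsilon)}f_1(x,y).$$

Problem $(S_\varepsilon)$ is to minimize $w_1(\cdot,\varepsilon)$ over $K_\varepsilon$. Its value is denoted by $v_1(\varepsilon)$.

### 2.2. Assumptions and Properties at the Lower Level

The assumptions on the follower are those of [1].

- $(F_1)$ $f_2$ is continuous.
- $(F_2)$ $Y$ is compact.
- $(F_3)$ $g_2$ is lsc.
- $(F_4)$ If $x_n\to x$ and $y\in Y(x)$, there are $y_n\to y$ with $y_n\in Y(x_n)$ for large $n$.
- $(F_5)$ $Y$ is a convex subset of a real topological vector space.
- $(F_6)$ Each $f_2(x,\cdot)$ is strictly quasiconvex in the sense of [9]: if $f_2(x,z)<f_2(x,y)$, then $f_2(x,\cdot)<f_2(x,y)$ on the open segment joining $y$ and $z$.
- $(F_7)$ Each $g_2(x,\cdot)$ is convex.

**Lemma 2.2.1.** *Assume $(F_2)$–$(F_4)$. For $\varphi:X\times Y\to\mathbb R$, put $\varphi^*(x)=\sup_{y\in Y(x)}\varphi(x,y)$.*

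(i) *If $\varphi$ is lsc, then $\varphi^*$ is lsc.*

(ii) *If $\varphi$ is usc, then $\varphi^*$ is usc and the supremum is attained.*

*Proof.* Let $x_n\to x$.

(i) Given $y\in Y(x)$, take $y_n$ from $(F_4)$. Then $\liminf\varphi^*(x_n)\ge\liminf\varphi(x_n,y_n)\ge\varphi(x,y)$. Now take the supremum over $y$.

(ii) Let $L=\limsup\varphi^*(x_n)\in[-\infty,+\infty]$. Along a subsequence we can choose $y_n\in Y(x_n)$ with $\varphi(x_n,y_n)\to L$ and, by $(F_2)$, with $y_n\to y$. By $(F_3)$ we have $y\in Y(x)$, so $L\le\varphi(x,y)\le\varphi^*(x)$. The constant sequence $x_n=x$ gives attainment. ∎

Taking $\varphi=-f_2$ shows that, under $(F_1)$–$(F_4)$, the function $r$ is continuous and each $M_2(x)$ is nonempty.

**Lemma 2.2.2.** *Assume $(F_5)$–$(F_7)$. Let $\varepsilon>0$ and let $h:X\times Y\to\mathbb R$ be lsc. If $h(x,\cdot)\le0$ on $\tilde M_2(x,\varepsilon)$, then $h(x,\cdot)\le0$ on $M_2(x,\varepsilon)$.*

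*Proof.* Let $y\in Y(x)$ with $r(x,y)=\varepsilon$, and pick $z\in\tilde M_2(x,\varepsilon)$. For $k\ge2$, the point $y_k=y+(z-y)/k$ lies in $Y(x)$ by $(F_5)$ and $(F_7)$, and $r(x,y_k)<\varepsilon$ by $(F_6)$. Since $y_k\to y$, we get $h(x,y)\le\liminf h(x,y_k)\le0$. ∎

### 2.3. Assumptions and Properties at the Upper Level

The assumptions on the leader are also those of [1].

- $(L_1)$ $g_1$ is usc.
- $(L_2)$ If $u(x)=0$, there are $x_n\to x$ with $u(x_n)<0$ for large $n$.

Assume $(F_1)$–$(F_4)$. For $h:X\times Y\to\mathbb R$ and $\varepsilon\ge0$, define

$$\Phi_h(x,\varepsilon)=\sup_{y\in Y(x)}\min\{h(x,y),\ \varepsilon-r(x,y)\}.$$

Since $r$ is continuous, Lemma 2.2.1 shows that $\Phi_h(\cdot,\varepsilon)$ is lsc when $h$ is lsc. When $h$ is usc, it shows that $\Phi_h(\cdot,\varepsilon)$ is usc and that the supremum is attained.

The minimum of two numbers is nonpositive (negative) exactly when one of them is. Hence

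$$\Phi_h(x,\varepsilon)\le0\iff h(x,\cdot)\le0\text{ on }\tilde M_2(x,\varepsilon)\qquad(\varepsilon>0),\tag{1}$$

$$\Phi_h(x,\varepsilon)<0\iff h(x,\cdot)<0\text{ on }M_2(x,\varepsilon)\qquad(\varepsilon\ge0,\ h\text{ usc}),\tag{2}$$

where (2) uses attainment of the supremum. Directly from the definition, we also have

$$\Phi_h(x,\varepsilon)\le\Phi_h(x,0)+\varepsilon.\tag{3}$$

**Theorem 2.3.1.** *Assume $(F_1)$–$(F_4)$.*

(a) *Suppose that $(F_5)$–$(F_7)$ hold, that $X$ is compact, and that $f_1$ and $g_1$ are lsc. Then $(S_\varepsilon)$ has a solution for every $\varepsilon>0$ such that $K_\varepsilon\ne\emptyset$.*

(b) *Suppose that $(L_1)$ and $(L_2)$ hold and that $f_1$ is usc. Then $K_\varepsilon\neq\emptyset$ for all small $\varepsilon>0$, and $\lim_{\varepsilon\to0^+}v_1(\varepsilon)=v_1$.*

*In particular, under both sets of assumptions, $(S_\varepsilon)$ has a solution $x_\varepsilon$ for all small $\varepsilon>0$, and $w_1(x_\varepsilon,\varepsilon)\to v_1$ as $\varepsilon\to0^+$.*

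*Proof.* (a) By (1) and Lemma 2.2.2, for every real $t$,

$$C_t:=\{x\in K_\varepsilon:w_1(x,\varepsilon)\le t\}=\{x\in X:\Phi_{g_1}(x,\varepsilon)\le0,\ \Phi_{f_1-t}(x,\varepsilon)\le0\}.$$

This set is closed, because both functions on the right are lsc in $x$.

If $v_1(\varepsilon)=+\infty$, every point of $K_\varepsilon$ is a solution. Otherwise, compactness of $X$ gives a minimizing sequence converging to some $\bar x$. For each $t>v_1(\varepsilon)$, this sequence eventually lies in $C_t$, so $\bar x\in C_t$. Thus $\bar x$ solves $(S_\varepsilon)$.

(b) Since $M_2(x)\subset M_2(x,\varepsilon)$, we have $K_\varepsilon\subset K$ and $w_1\le w_1(\cdot,\varepsilon)$. Hence $v_1\le v_1(\varepsilon)$.

Let $t>v_1$ and choose $x\in K$ with $w_1(x)<t$. By (2), $\Phi_{f_1-t}(x,0)<0$. There are $x_n\to x$ with $u(x_n)<0$ for large $n$: use $(L_2)$ if $u(x)=0$, and the constant sequence otherwise. Fix $z=x_n$ with $n$ large. Then

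$$\Phi_{g_1}(z,0)<0\qquad\text{and}\qquad\Phi_{f_1-t}(z,0)<0,$$

the first by (2) and the second by upper semicontinuity.

By (3), both inequalities persist when the second argument $0$ is replaced by any sufficiently small $\varepsilon>0$. By (2) again, $z\in K_\varepsilon$ and $w_1(z,\varepsilon)\le t$. Thus $v_1\le v_1(\varepsilon)\le t$ for all small $\varepsilon>0$, and $t>v_1$ was arbitrary. ∎

*Remark 2.3.1.* The condition $K_\varepsilon\ne\emptyset$ in (a) is necessary for a solution to exist, and it is implicit in [1, Proposition 2.3.1]. For small $\varepsilon$ it is a standing assumption in [1], whereas in (b) it is a conclusion.

*Remark 2.3.2.* The convergence result of [1] also assumes a property (D) of $X$: if $x_{k,n}\to x_k$ for each $k$ and $x_k\to x$, then $x_{k(n),n}\to x$ for some $k(n)$ increasing to $+\infty$. We do not need it, because one point $z$ serves for all small $\varepsilon$. For example, (b) allows $X=\ell^2$ with its weak topology. There (D) fails for $x_{k,n}=ke_n$, since $k(n)e_n$ is unbounded.

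The theorem also yields [1, Corollary 2.3.1 and Proposition 2.3.3], again without (D).

**Corollary 2.3.1.** *Assume $(F_1)$–$(F_4)$, and let $f_1$ be continuous.*

(i) *If $x_\varepsilon$ solves $(S_\varepsilon)$, then $f_1(x_\varepsilon,y_\varepsilon)=v_1(\varepsilon)$ for some $y_\varepsilon\in M_2(x_\varepsilon,\varepsilon)$.*

(ii) *Assume also $(L_1)$ and $(L_2)$. Let $\varepsilon_n\to0^+$, let $x_n$ solve $(S_{\varepsilon_n})$, and suppose that $x_n\to x$. Then $x$ lies in the sequential closure of $K$, and $f_1(x,y)=v_1$ for some $y\in M_2(x)$.*

*Proof.* For $\varepsilon\ge0$, each set $M_2(x,\varepsilon)$ is a nonempty closed subset of the compact space $Y$. So $f_1(x,\cdot)$ attains its maximum on it, which gives (i).

For (ii), note that $x_n\in K$, and let $y_n$ maximize $f_1(x_n,\cdot)$ on $M_2(x_n)$. Then

$$v_1\le f_1(x_n,y_n)\le v_1(\varepsilon_n)\to v_1.$$

A subsequence of $(y_n)$ converges to some $y$. By $(F_3)$ and the continuity of $r$ and $f_1$, we get $y\in M_2(x)$ and $f_1(x,y)=v_1$. ∎

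## 3. The Strict ε-Regularized Problem $(\tilde S_\varepsilon)$

Define $\tilde K_\varepsilon$, $\tilde w_1(x,\varepsilon)$, $\tilde v_1(\varepsilon)$ and $(\tilde S_\varepsilon)$ as in Section 2.1, with $\tilde M_2(x,\varepsilon)$ in place of $M_2(x,\varepsilon)$.

**Proposition 3.1.** *Under the assumptions of Theorem 2.3.1(b), $\lim_{\varepsilon\to0^+}\tilde v_1(\varepsilon)=v_1$.*

*Proof.* The inclusions $M_2(x)\subset\tilde M_2(x,\varepsilon)\subset M_2(x,\varepsilon)$ give $v_1\le\tilde v_1(\varepsilon)\le v_1(\varepsilon)$. ∎

Convexity entered Theorem 2.3.1(a) only through Lemma 2.2.2. The strict problem does not need that lemma, since (1) describes it directly. Lower semicontinuity of $f_1$ and $g_1$ can also be weakened.

**Proposition 3.2.** *Assume $(F_1)$–$(F_4)$, and let $X$ be compact. Let $\varepsilon>0$ with $\tilde K_\varepsilon\ne\emptyset$. Suppose that $h=f_1$ and $h=g_1$ each satisfy the following condition:*

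$(R)$ *If $x_n\to x$ and $y\in\tilde M_2(x,\varepsilon)$, there are $y_n\to y$ with $y_n\in Y(x_n)$ for large $n$ and $\liminf h(x_n,y_n)\ge h(x,y)$.*

*Then $(\tilde S_\varepsilon)$ has a solution.*

*Proof.* Let $h$ satisfy $(R)$, let $x_n\to x$, and suppose that $\Phi_h(x,\varepsilon)>0$. By (1), there is $y\in\tilde M_2(x,\varepsilon)$ with $h(x,y)>0$. Condition $(R)$ and the continuity of $r$ give

$$\liminf\Phi_h(x_n,\varepsilon)\ge\min\{h(x,y),\ \varepsilon-r(x,y)\}>0.$$

Hence $\{x:\Phi_h(x,\varepsilon)\le0\}$ is closed. Apply this to $g_1$ and $f_1-t$. By (1), the set $\{x\in\tilde K_\varepsilon:\tilde w_1(x,\varepsilon)\le t\}$ is closed for every real $t$, and we conclude as in Theorem 2.3.1(a). ∎

*Remark 3.1.* Proposition 3.2 contains both existence results of [1, Section 3].

In [1, Proposition 3.2], $f_1$ and $g_1$ are lsc at every $(x,y)$ with $y\in\tilde M_2(x,\varepsilon)$. The sequence given by $(F_4)$ then satisfies $(R)$.

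In [1, Proposition 3.4], sequences $y_n\to y$ satisfying the inequality in $(R)$ are assumed to exist. It is also assumed that $(x_n,y_n)\to(x,y)$ and $y\in Y(x)$ imply $y_n\in Y(x_n)$ for large $n$. Together these give $(F_4)$ and $(R)$.
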